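\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\D}{\Delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the infinite horizon maximum principles for forward-backward systems with delay, under a corrected transversality condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of corrected forms of the sufficient and the necessary maximum principle of Agram and \O ksendal for infinite horizon forward-backward systems with delay, jumps and partial information. Both follow from one identity on a finite time interval. The identity contains a boundary term due to the delay, which the original proofs treat as vanishing at infinity. We make this an explicit hypothesis, one-sided in the sufficient principle, and show that both principles are false without it. If the coefficients do not depend on the moving average of the state, the sufficient principle holds under the original hypotheses alone, with their integrability condition taken over the whole half line.
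\end{abstract}

\textsf{[2020]MSC: 93E20; 49K45; 60H10; 34K50}

\section{Introduction}

Controlled forward-backward stochastic differential equations (FBSDEs) arise when the reward itself solves a backward equation, as it does for recursive utility. The finite horizon maximum principle goes back to \cite{Pe}, and jumps and partial information are treated in \cite{OS}. A delay in the state leads to a time-advanced adjoint equation, see \cite{CW}, \cite{OSZ}.

Forward equations with delay and infinite horizon were studied in \cite{AHOP}. Agram and \O ksendal \cite{AO} went on to FBSDEs. Their main result is a sufficient maximum principle (Theorem 3.1 there), accompanied by a necessary one (Theorem 4.1 there).

The mean-field and Volterra extensions \cite{AR}, \cite{DNY} keep the same scheme of proof. A different route is taken in \cite{Ham}, but for discounted forward systems with Lipschitz coefficients and a discrete delay.

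In \cite{AO} the reward is split in two, the resulting integrals are carried to the infinite horizon separately, and most of them cancel at the end. The computation is then repeated with the linearized equations for the necessary principle, and one implication is left to an approximation argument.

In this paper the cancellation is made before anything is integrated. This gives one finite horizon identity (Lemma \ref{lem}), in which the coefficients of the state equations enter through the first order Taylor remainder of the Hamiltonian. For the difference of two controls the remainder is nonnegative by concavity, which gives the sufficient principle. For a directional derivative it is zero by the chain rule, which gives the necessary principle. The linearized equations are never expanded and no control is approximated.

The two theorems cannot be proved exactly as printed, because they are false (Theorem \ref{thm:ex}). The interchange of integrals in \cite[(3.9)--(3.10)]{AO} drops a term $R(T)$ carried by the interval $[T,T+\delta]$. For the sufficient principle we assume only what that step takes for granted, in the weaker form $\limsup R(T)\le0$. This is automatic when the moving average is absent (Proposition \ref{prop}), and in a class of affine problems it is equivalent to optimality (Section \ref{sec:aff}). For the necessary principle we assume $R(T)\to0$, together with the differentiability and local integrability used in the original proof. The first order condition is obtained for almost every time.

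The ingredients are classical. Concavity combined with integration by parts is the method of \cite{M} and \cite{LS}, and of \cite{B} in the stochastic case. On a finite horizon and without delay, \cite{HJX} combine the forward and backward increments in one process, and \cite{MST} derive both principles in a unified way. The term $R(T)$ is the integral part of the usual bilinear form between a delay equation and its adjoint, see \cite{Hale}. Our contribution is the short argument in the setting of \cite{AO}, the corrected hypothesis and the counterexample.

\section{Setting of the problem}

We work in the model of \cite{AO}. The filtration $(\cF_t)$ is the usual augmentation of the one generated by a Brownian motion $B$ and an independent Poisson random measure $N$ with L\'evy measure $\nu$ on $\R_0=\R\setminus\{0\}$. In particular $\cF_0$ is trivial. We write $\tilde N$ for the compensated measure, and $\ip{\cdot}{\cdot}$, $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Fix $\delta,\rho>0$ and a deterministic continuous function $X_0$ on $[-\delta,0]$.

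\medskip
FORWARD EQUATION, with $X=X_0$ on $[-\delta,0]$:
\begin{equation}\label{X}
dX=b(t,\mathbf X,u)\,dt+\sigma(t,\mathbf X,u)\,dB+\int_{\R_0}\theta(t,\mathbf X,u,a)\,\tilde N(dt,da),
\end{equation}
where $\mathbf X=(X,X_1,X_2)$ and
\begin{equation}\label{X12}
X_1(t)=X(t-\delta),\qquad X_2(t)=\int_{t-\delta}^te^{-\rho(t-s)}X(s)\,ds.
\end{equation}

BACKWARD EQUATION, holding on every finite interval:
\begin{equation}\label{Y}
dY=-g(t,\mathbf X,Y,Z,u)\,dt+Z\,dB+\int_{\R_0}K(t,a)\,\tilde N(dt,da).
\end{equation}

Put $W=(\mathbf X,Y,Z,K,u)$. The problem is to maximize
\[
J(u)=E\int_0^\infty f(t,W(t))\,dt+h(Y(0))
\]
over a family $\cA$ of controls. These take values in a convex set $\cU\subseteq\R$ and are predictable for a subfiltration $\cE_t\subseteq\cF_t$. Each $u\in\cA$ comes with a solution of \eqref{X}--\eqref{Y} such that $E\int_0^\infty(X^2+|f|)\,dt<\infty$. The coefficients $b,\sigma,\theta,g,f$ may be random and adapted. They are $C^1$ in the components of $W$, and $h$ is $C^1$.

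Fix a candidate $\hat u\in\cA$, with state $\hat W$ and adjoint processes $\lambda,p,q,r$. No other adjoint processes will occur, so we regard the Hamiltonian as a function of $t$ and $w=(x,x_1,x_2,y,z,k,u)$ only:
\[
H(t,w)=f+\lambda(t)g+p(t)b+q(t)\sigma+\ip{r(t)}{\theta}.
\]
It is assumed to be $C^1$ in $w$. Its gradient at $\hat W(t)$ is written
\[
\nabla H=(H_x,H_1,H_2,H_y,H_z,H_k,H_u),\qquad H_k(t)\in L^2(\nu).
\]
The adjoint processes solve the following equations.

\medskip
ADJOINT FORWARD EQUATION:
\[
d\lambda=H_y\,dt+H_z\,dB+\int_{\R_0}H_k\,\tilde N(dt,da),\qquad\lambda(0)=h'(\hat Y(0)).
\]

ADJOINT BACKWARD EQUATION:
\[
dp=-(H_x+\bar m)\,dt+q\,dB+\int_{\R_0}r\,\tilde N(dt,da),
\]
where
\[
m(t)=H_1(t+\delta)+\int_t^{t+\delta}e^{-\rho(s-t)}H_2(s)\,ds,\qquad\bar m(t)=E[m(t)\mid\cF_t].
\]
In \cite{AO} the triples $(Y,Z,K)$ and $(p,q,r)$ are also required to decay faster than every exponential. We do not use this, but the examples of Section \ref{sec:ex} satisfy it.

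\medskip
The symbol $\D$ will have two meanings. In Section \ref{sec:suf} it is the value at $\hat u$ minus the value at another control $u$. In Section \ref{sec:nec} it is the derivative at $s=0$ of the value at $\hat u+s\beta$. The adjoint processes are never varied. We use only the following properties: $\D$ can be applied term by term to \eqref{X}--\eqref{Y} and to the definition of $H$, we have $\D X=0$ on $[-\delta,0]$, and $E\int_0^\infty|\D f|\,dt<\infty$.

We shall refer to three growth conditions, each required for all $T<\infty$:
\begin{align}
&E\int_0^T\Big\{(\D Y)^2(H_z^2+\|H_k\|^2)+\lambda^2\big((\D Z)^2+\|\D K\|^2\big)\notag\\
&\qquad\qquad+(\D X)^2(q^2+\|r\|^2)+p^2\big((\D\sigma)^2+\|\D\theta\|^2\big)\Big\}\,dt<\infty,\label{G1}\\
&E\int_0^T\Big\{|H_u\D u|+\ip{|H_k|}{|\D K|}+\ip{|r|}{|\D\theta|}\Big\}\,dt<\infty,\label{G2}\\
&E\int_0^T\Big\{|H_1(t)\D X(t-\delta)|+|H_2(t)|\int_{t-\delta}^t|\D X(s)|\,ds\Big\}\,dt<\infty.\label{G3}
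\end{align}
Define the Taylor remainder $G$ and the boundary terms $R$ and $S$ by
\begin{align*}
G&=\D H-\nabla H\cdot\D W,\\
R(T)&=E\int_T^{T+\delta}\Big\{H_1(t)\D X(t-\delta)+H_2(t)\int_{t-\delta}^Te^{-\rho(t-s)}\D X(s)\,ds\Big\}\,dt,\\
S(T)&=E[\lambda(T)\D Y(T)]-E[p(T)\D X(T)]-R(T).
\end{align*}
The transversality conditions below presuppose that $\lambda(T)\D Y(T)$ and $p(T)\D X(T)$ are integrable for large $T$. Only such $T$ are considered.

\begin{lemma}\label{lem}
Under \eqref{G1}--\eqref{G3},
\begin{equation}\label{key}
\lambda(0)\D Y(0)+E\int_0^T\D f\,dt=E\int_0^T(G+H_u\D u)\,dt+S(T).
\end{equation}
\end{lemma}

\begin{proof}
It\^o's product rule gives
\begin{align}
d(p\D X)&=\{p\D b+q\D\sigma+\ip{r}{\D\theta}-H_x\D X-\bar m\D X\}\,dt+dM_1,\label{pX}\\
d(\lambda\D Y)&=\{-\lambda\D g+H_y\D Y+H_z\D Z+\ip{H_k}{\D K}\}\,dt+dM_2.\label{lY}
\end{align}
Here $M_1$ and $M_2$ are martingales. Indeed, the jump integrands $r\D\theta$ and $H_k\D K$ are integrable by \eqref{G2}, and their other integrands are square integrable by \eqref{G1}. Subtract, and use the definitions of $H$ and $G$:
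\begin{equation}\label{drift}
\begin{split}
d(p\D X-\lambda\D Y)={}&\{G+H_u\D u-\D f\}\,dt\\
&-\{\bar m\D X-H_1\D X_1-H_2\D X_2\}\,dt+d(M_1-M_2).
\end{split}
\end{equation}
Since $\D X$ is adapted and vanishes on $[-\delta,0]$, Fubini's theorem gives
\begin{align*}
E\int_0^T\bar m\D X\,dt
&=E\int_0^{T+\delta}\Big\{H_1(t)\D X(t-\delta)+H_2(t)\int_{t-\delta}^{t\wedge T}e^{-\rho(t-s)}\D X(s)\,ds\Big\}\,dt\\
&=E\int_0^T(H_1\D X_1+H_2\D X_2)\,dt+R(T),
\end{align*}
with absolute convergence by \eqref{G3}. Now integrate \eqref{drift} over $[0,T]$ and take expectations. The variable $\int_0^TG\,dt$ is integrable because all the other terms are.
\end{proof}

\section{The sufficient maximum principle under partial information}\label{sec:suf}

In this section $\D$ is the difference, so that $\D X=\hat X-X$, $\D u=\hat u-u$, and so on. Let $\hat H(t,v)$ be $H(t,\hat W(t))$ with $\hat u(t)$ replaced by $v$.

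\begin{theorem}\label{thm:suf}
Let $\hat u\in\cA$ have adjoint processes $\lambda,p,q,r$, and assume the following.
\begin{description}
\item[$(H_1)$] (Concavity) The function $h$ is concave, and so is $H(t,\cdot)$ for every $t$.
\item[$(H_2)$] (Conditional maximum) For every $t$,
\[
\max_{v\in\cU}E[\hat H(t,v)\mid\cE_t]=E[\hat H(t,\hat u(t))\mid\cE_t].
\]
\end{description}
Assume also, for each $u\in\cA$:
\begin{description}
\item[$(H_3)$] (Transversality)
\[
\liminf_{T\to\infty}E[p(T)\D X(T)]\le0,\qquad\limsup_{T\to\infty}E[\lambda(T)\D Y(T)]\ge0.
\]
\item[$(H_4)$] (Square integrability) Condition \eqref{G1} holds.
\item[$(H_5)$] (Integrability)
\begin{multline*}
E\int_0^\infty\Big\{|\lambda\D g|+|H_y\D Y|+|H_z\D Z|+\ip{|H_k|}{|\D K|}+|\D H|\\
+|p\D b|+|q\D\sigma|+\ip{|r|}{|\D\theta|}+|H_x\D X|+|H_u\D u|\Big\}\,dt<\infty.
\end{multline*}
\item[$(D)$] (Delay term) Condition \eqref{G3} holds and $\limsup_{T\to\infty}R(T)\le0$.
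\end{description}
Then $J(\hat u)\ge J(u)$ for all $u\in\cA$.
\end{theorem}

In $(H_2)$ the conditional expectations are understood to be finite and the maximum is taken for each $\omega$, so an $\cE_t$-measurable $v$ may be inserted.

\begin{proof}
By $(H_1)$ we have $G\ge0$ and $h(\hat Y(0))-h(Y(0))\ge\lambda(0)\D Y(0)$. Also by $(H_1)$, the quotients
\[
\varepsilon^{-1}\{\hat H(t,\hat u(t))-\hat H(t,\hat u(t)-\varepsilon\D u(t))\},\qquad0<\varepsilon\le1,
\]
decrease to $H_u\D u$ as $\varepsilon\downarrow0$. Their conditional expectations given $\cE_t$ are nonnegative by $(H_2)$, so $E[H_u\D u\mid\cE_t]\ge0$ by monotone convergence. Lemma \ref{lem} applies, since $(H_5)$ contains \eqref{G2}. Letting $T\to\infty$ in \eqref{key}, we get
\begin{equation}\label{ineq}
J(\hat u)-J(u)\ge\limsup_{T\to\infty}S(T).
\end{equation}
The drift in \eqref{lY} is integrable by $(H_5)$, so the upper limit in $(H_3)$ is a limit. Hence the right side of \eqref{ineq} is nonnegative, by $(H_3)$ and $(D)$.
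\end{proof}

Conditions $(H_1)$--$(H_5)$ are those of \cite[Theorem 3.1]{AO}, with two clarifications. First, $(H_4)$ is printed there with $H_y$ in place of $H_z$. This is a misprint: the condition serves to make $\int\D YH_z\,dB$ a martingale, and the parallel condition $(H_7)$ there has $H_z$. Second, $(H_5)$ is printed with an unquantified upper limit $T$, and is used to let $T\to\infty$. We have taken it over the half line.

Inequality \eqref{ineq} needs only $(H_1)$, $(H_2)$ and the finite horizon conditions \eqref{G1}--\eqref{G3}. Under these, the single condition $\limsup S(T)\ge0$ for each $u$ gives optimality. In particular, Theorem \ref{thm:suf} also holds with $(H_5)$ on finite intervals only, provided the limits in $(H_3)$ exist, as they are taken to in the proof in \cite{AO}.

The next result is not needed for the theorem. It shows that $(D)$ is often no restriction.

\begin{proposition}\label{prop}
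Under $(H_1)$--$(H_5)$, condition $(D)$ holds in each of the following cases.
\begin{description}
\item[(a)] $E\int_0^\infty|H_2(t)|\int_{t-\delta}^t|\D X(s)|\,ds\,dt<\infty$. In particular, $(H_1)$--$(H_5)$ alone imply optimality if the coefficients do not depend on $x_2$.
\item[(b)] $\sup_{T\ge0}E\int_T^{T+\delta}(H_1^2+H_2^2)\,dt<\infty$.
\end{description}
\end{proposition}

\begin{proof}
(a) Put $\gamma=H_1\D X_1$. By $(H_5)$ and (a), every term of $G$ other than $-\gamma$ is integrable on $[0,\infty)\times\Omega$. Since $G\ge0$, so is $\gamma^+$. Thus $R(T)$ is bounded above by the tails of two convergent integrals, and $\limsup R(T)\le0$.

For \eqref{G3} it remains to show that $E\int_0^T\gamma(t+\delta)\,dt>-\infty$ for large $T$. By (a), $m(t)\D X(t)$ differs from $\gamma(t+\delta)$ by an integrable process. Its positive part is therefore integrable, and Tonelli's theorem gives $E\int_0^Tm\D X\,dt=E\int_0^T\bar m\D X\,dt$. The right side is finite by \eqref{pX} and $(H_5)$. Note that the martingale property of $M_1$ did not use \eqref{G3}.

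(b) By the Cauchy--Schwarz inequality, the integral in \eqref{G3}, taken over $[T,T+\delta]$ instead of $[0,T]$, is at most $C\big(E\int_{T-\delta}^{T+\delta}(\D X)^2dt\big)^{1/2}$, with $C$ independent of $T$. This bound is finite, dominates $|R(T)|$, and tends to $0$ because $E\int_0^\infty(\D X)^2dt<\infty$.
\end{proof}

\section{Necessary conditions under partial information}\label{sec:nec}

We now drop concavity. For a bounded $\beta\in\cA$, let $\D$ be the derivative at $s=0$ along $\hat u+s\beta$, so that $\D u=\beta$. Our assumptions are as follows.

\begin{description}
\item[$(A_1)$] If $\beta\in\cA$ is bounded, then $\hat u+s\beta\in\cA$ for all small $|s|$.
\item[$(A_2)$] The family $\cA$ contains $\alpha1_{(t,t+\varepsilon]}$ whenever $t,\varepsilon>0$ and $\alpha$ is bounded and $\cE_t$-measurable.
\item[$(A_3)$] The derivative $\D W$ exists, and \eqref{X}--\eqref{Y} and $\ip r\theta$ may be differentiated under the integral signs.
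\item[$(A_4)$] $E\int_0^\infty|\D f|\,dt<\infty$, and $J$ may be differentiated under the integral sign.
\end{description}

These correspond to $(A_1)$--$(A_4)$ of \cite{AO}. The differentiations under the integral signs are carried out in the proof there, and we list them among the assumptions.

\begin{theorem}\label{thm:nec}
Let $\hat u\in\cA$ have adjoint processes $\lambda,p,q,r$. Assume $(A_1)$--$(A_4)$ and, for each bounded $\beta\in\cA$:
\begin{description}
\item[$(H_6)$] (Transversality) $E[p(T)\D X(T)]\to0$ and $E[\lambda(T)\D Y(T)]\to0$ as $T\to\infty$.
\item[$(H_7)$] (Growth) Conditions \eqref{G1} and \eqref{G2} hold.
\item[$(D')$] (Delay term) Condition \eqref{G3} holds and $R(T)\to0$ as $T\to\infty$.
\end{description}
Then (i) and (ii) are equivalent:
\begin{description}
\item[(i)] $\frac d{ds}J(\hat u+s\beta)|_{s=0}=0$ for every bounded $\beta\in\cA$.
\item[(ii)] $E[H_u(t)\mid\cE_t]=0$ for almost every $t\ge0$.
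\end{description}
\end{theorem}

\begin{proof}
The chain rule says that $G=0$, and $S(T)\to0$ by $(H_6)$ and $(D')$. So \eqref{key} and $(A_4)$ give
\begin{equation}\label{grad}
\frac d{ds}J(\hat u+s\beta)\Big|_{s=0}=\lim_{T\to\infty}E\int_0^TH_u\beta\,dt.
\end{equation}

(ii) $\Rightarrow$ (i): This is immediate from \eqref{grad}, because $\beta(t)$ is $\cE_t$-measurable.

(i) $\Rightarrow$ (ii): By $(A_2)$ and \eqref{G2}, $t\mapsto H_u(t)$ is a locally integrable map from $(0,\infty)$ to $L^1(P)$. Lebesgue's differentiation theorem for such maps \cite[Chapter II]{DU} states that, for almost every $t$,
\[
\frac1\varepsilon\int_t^{t+\varepsilon}H_u(s)\,ds\to H_u(t)\quad\text{in }L^1(P)\text{ as }\varepsilon\downarrow0.
\]
For such a $t$, take $\beta=\alpha1_{(t,t+\varepsilon]}$ in \eqref{grad}, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. We get $E[\alpha H_u(t)]=0$ for every bounded $\cE_t$-measurable $\alpha$, which is (ii).
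\end{proof}

Here \eqref{G1} combines the two growth conditions of \cite[Theorem 4.1]{AO}, both read for the derivative processes. Conditions \eqref{G2} and \eqref{G3} say that integrals occurring in the proof there converge absolutely on finite intervals. Assertion (ii) is printed there for all $t$. It has to be read almost everywhere, since changing $\hat u$ at a single time does not affect (i).

\section{Application to linear problems with a moving average}\label{sec:ex}

\subsection{The affine case}\label{sec:aff}

Let $\D$ be the difference again. Suppose that $h$ and $H(t,\cdot)$ are affine and that $E[H_u(t)\mid\cE_t]=0$. Suppose also that, for each $u\in\cA$, \eqref{G1}--\eqref{G3} hold and both expectations in $(H_3)$ tend to $0$. Then $G=0$, and \eqref{key} gives
\[
J(\hat u)-J(u)=-\lim_{T\to\infty}R(T).
\]
For these problems, therefore, $\hat u$ is optimal if and only if $(D)$ holds for each $u\in\cA$.

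\subsection{An explicit counterexample}

Take $\delta=2\pi$, $\rho=1$, $X_0=0$, $\cU=\R$, the trivial filtration $(\cE_t)$, and
\[
b=u-2x,\qquad f=-x_2\,e^t\cos t,\qquad\sigma=\theta=g=h=0,
\]
with $Y=Z=K=0$. The control $u_0(t)=e^{-t}(\sin t+\cos t)$ produces, for $t\ge0$,
\[
X(t)=e^{-t}\sin t,\qquad X_2(t)=e^{-t}(1-\cos t)\,1_{[0,2\pi]}(t).
\]
Hence
\[
J(u_0)=-\int_0^{2\pi}(1-\cos t)\cos t\,dt=\pi.
\]
Let $\cA$ be the linear span of $u_0$ and the bounded Borel functions with compact support. For the latter, $X=O(e^{-2t})$ and $f=O(e^{-t})$. So every element of $\cA$ is admissible, $J$ is linear on $\cA$, and $(A_1)$--$(A_4)$ hold.

Now take $\hat u=0$. We have $H_1=0$ and $H_2(t)=-e^t\cos t$, so that
\[
m(t)=-e^t\int_t^{t+2\pi}\cos s\,ds=0.
\]
Thus $\lambda=p=q=r=0$ solve the adjoint equations. Then $H=f$ is linear and does not depend on $u$, which gives $(H_1)$, $(H_2)$ and (ii). Every term in $(H_3)$--$(H_7)$ is zero, except $|\D H|=|\D f|$, which is integrable over the half line. This remains true with $H_y$ in place of $H_z$ in $(H_4)$.

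However, $J(\hat u+su_0)=\pi s$. The missing amount is the delay term: for $u=u_0$ and $T\ge2\pi$,
\[
R(T)=\int_T^{T+2\pi}(\cos t-\cos T)\cos t\,dt=\pi.
\]
This establishes the following.

\begin{theorem}\label{thm:ex}
In the problem above, $\hat u=0$ satisfies $(H_1)$--$(H_7)$, $(A_1)$--$(A_4)$, \eqref{G3} and (ii). It is not optimal, and (i) fails. Hence the conditions on $R(T)$ cannot be removed from Theorems \ref{thm:suf} and \ref{thm:nec}, and Theorems 3.1 and 4.1 of \cite{AO} do not hold as printed.
\end{theorem}

A variant shows that Proposition \ref{prop}(a) needs $(H_5)$ over the half line. Replace $f$ by $e^tx-e^{t-\delta}x_1$, and let $\cA$ consist of the multiples of $u_1(t)=e^{-t}$. The zero processes again solve the adjoint equations, and $\hat u=0$ satisfies $(H_1)$--$(H_4)$, as well as $(H_5)$ on finite intervals. But $u_1$ gives $e^tX(t)=1-e^{-t}$, so $f$ is integrable and
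\[
J(u_1)=\lim_{T\to\infty}\int_{T-\delta}^T(1-e^{-t})\,dt=\delta>J(0).
\]

\begin{thebibliography}{99}

\bibitem{AHOP} N. Agram, S. Haadem, B. \O ksendal and F. Proske, A maximum principle for infinite horizon delay equations, SIAM J. Math. Anal. 45 (2013), 2499--2522; arXiv:1206.6670.

\bibitem{AO} N. Agram and B. \O ksendal, Infinite horizon optimal control of forward-backward stochastic differential equations with delay, arXiv:1302.1723. All statements and numbers cited refer to the version dated 15 May 2013.

\bibitem{AR} N. Agram and E. E. R\o se, Optimal control of forward-backward mean-field stochastic delayed systems, arXiv:1412.5291.

\bibitem{B} J.-M. Bismut, Conjugate convex functions in optimal stochastic control, J. Math. Anal. Appl. 44 (1973), 384--404.

\bibitem{CW} L. Chen and Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, Automatica 46 (2010), 1074--1080.

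\bibitem{DU} J. Diestel and J. J. Uhl, Vector Measures, American Mathematical Society, 1977.

\bibitem{DNY} I. Djaber, H. Nawel and S. Yakhlef, Infinite horizon optimal control of forward-backward stochastic Volterra equations with delay, arXiv:2604.00937.

\bibitem{Hale} J. K. Hale, Theory of Functional Differential Equations, Springer, 1977.

\bibitem{Ham} Y. Hamaguchi, On the maximum principle for optimal control problems of stochastic Volterra integral equations with delay, arXiv:2109.06092.

\bibitem{HJX} M. Hu, S. Ji and R. Xu, A global stochastic maximum principle for forward-backward stochastic control systems with quadratic generators, arXiv:2010.10680.

\bibitem{LS} G. Leitmann and H. Stalford, A sufficiency theorem for optimal control, J. Optim. Theory Appl. 8 (1971), 169--174.

\bibitem{M} O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, SIAM J. Control 4 (1966), 139--152.

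\bibitem{MST} Q. Meng, Q. Shi and M. Tang, A revisit to optimal control of forward-backward stochastic differential system with observation noise, arXiv:1708.03008.

\bibitem{OS} B. \O ksendal and A. Sulem, Maximum principles for optimal control of forward-backward stochastic differential equations with jumps, SIAM J. Control Optim. 48 (2009), 2945--2976.

\bibitem{OSZ} B. \O ksendal, A. Sulem and T. Zhang, Optimal control of stochastic delay equations and time-advanced backward stochastic differential equations, Adv. Appl. Probab. 43 (2011), 572--596.

\bibitem{Pe} S. Peng, Backward stochastic differential equations and applications to optimal control, Appl. Math. Optim. 27 (1993), 125--144.

\end{thebibliography}

\end{document}
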